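\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\U}{\mathcal U}

\title{\textbf{The smallest FWER for a given root mean square correlation,
and an exception at correlation one half}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the family wise error rate (FWER) of Bonferroni's procedure can be for $n$ normal statistics, given a bound $\rho\in(0,1)$ on the correlations and a bound on their mean square. Write the latter as $n^{-\rho}\exp(-z\sqrt{2\rho(1-\rho)\log n})$. For $\rho\ne1/2$, the minimum over all such correlation matrices is $1-e^{-\alpha\Phi(z)}+o(1)$, and block-diagonal matrices attain it. For $\rho=1/2$, pairwise comparisons of treatments are strictly worse than blocks, and $\Phi(z)$ must be replaced by $\max\{2\Phi(z)-1,0\}$. We also show that on this scale every loss of FWER is caused by large, almost equicorrelated groups of statistics.
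\end{abstract}

\section{Introduction}

Correlation can make a simultaneous test far more conservative than its nominal level suggests. For Bonferroni's procedure with equicorrelated normal statistics this was studied by \citet{db21}, and \citet{dey} proved that the FWER tends to zero when the correlations stay above a positive constant. A large correlation matrix is rarely known in full, so one would like to judge the loss from a summary. \citet{efron} found that the root mean square (RMS) of the correlations serves this purpose for the empirical distribution of the statistics. \citet{db23} asked whether it also does so for the FWER. They argued against it with a block-diagonal example, and went on to assume that every correlation tends to zero.

Several conditions are known under which the FWER has the same limit as under independence. They go back to \citet{berman}; \citet{datta} give a recent treatment for multiple testing, and \citet[Theorem 4.1]{isaev} allow arbitrary arrays. For correlations bounded in absolute value by $\rho$, with mean square $n^{-\gamma}$, the last result applies when $\gamma>2\rho/(1+\rho)$. Sharper results are available for particular matrices. The block-diagonal matrix is a two-level generalized random energy model, whose extremes were described by \citet{bk}. \citet{heiny} treat statistics indexed by pairs, with correlation $\rho$ between overlapping pairs. There $\gamma=1/2$, so the general condition requires $\rho<1/3$. They obtain the independent limit for all $\rho<1/2$ and a different limit at $\rho=1/2$.

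Here we ask whether the block-diagonal example is the \emph{worst} one. Among all matrices obeying given bounds on the largest correlation and on the RMS, which has the smallest FWER? We find the asymptotic value of the minimum for every RMS, with no assumption on the pattern of the correlations. Blocks turn out to be least favourable for every $\rho$ except $1/2$, which is the correlation of two treatment differences with a treatment in common.

Section 2 states the problem and section 3 presents the two competing designs. Section 4 contains the main theorems and their proofs, and section 5 tabulates the answer.

\section{Description of the problem}

Under the intersection null hypothesis, let $(X_1,\dots,X_n)$ be jointly normal with $N(0,1)$ marginals and a possibly singular correlation matrix $\Sigma=(\rho_{ij})$. The $i$-th hypothesis is rejected when $X_i>c$, so that
$$\FWER(\Sigma)=P\Big(\max_i X_i>c\Big).$$
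Put $\bar\Phi=1-\Phi$, $\alpha_n=\bar\Phi(c)$ and $L=\log n$. We assume $n\alpha_n\to\alpha\in(0,\infty)$, as in Bonferroni's procedure. Under independence the FWER tends to $1-e^{-\alpha}$. Mills' ratio gives $\phi(c)\sim c\alpha_n$ and $c^2=2L+O(\log L)$. It also shows that, conditionally on $X_i>c$, the overshoot $X_i-c$ tends to zero in probability.

Fix $\rho\in(0,1)$. For $z\in\mathbb R$, let $\mathcal C_n(\rho,z)$ be the set of $n\times n$ correlation matrices such that
$$\rho_{ij}\le\rho\quad(i\ne j),\qquad
\frac1{n(n-1)}\sum_{i\ne j}\rho_{ij}^2\ \le\ \tau:=n^{-\rho}\exp\Big(-z\sqrt{2\rho(1-\rho)L}\Big).$$
We call this the \textbf{bounded RMS setup}. Every positive $\tau$ corresponds to exactly one $z$, and the class shrinks as $z$ increases. The problem is to minimize $\FWER(\Sigma)$ over $\mathcal C_n(\rho,z)$.

\section{Motivation behind the bounded RMS setup}

Fix $z$ and let $B=\lceil1/\tau\rceil$. Write $i-1=q(i)B+a(i)$ with $0\le a(i)<B$, and let $a'(i)=a(i)+q(i)\bmod B$. Let $Z_a,Z'_a,\xi_i$ be independent $N(0,1)$ variables. We call the $Z_a$ and $Z'_a$ factors.
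\begin{itemize}
\item The \textbf{block design} is $X_i=\sqrt\rho\,Z_{a(i)}+\sqrt{1-\rho}\,\xi_i$. It is the example of \citet{db23}, with $B$ blocks in place of $\sqrt n$.
\item The \textbf{comparison design}, for $\rho=1/2$ and $z>0$, is $X_i=(Z_{a(i)}+Z'_{a'(i)})/\sqrt2$. After changing the sign of $Z'$, these are $n$ standardized differences between two groups of $B$ treatments. The pairs $(a(i),a'(i))$ are distinct because $n\le B^2$.
\end{itemize}
Each factor is used at most $\lceil n/B\rceil\le1+(n-1)/B$ times. The mean square correlations are therefore at most $\rho^2/B$ and $1/(2B)$, and both designs belong to $\mathcal C_n(\rho,z)$. The following bounds use the truncation familiar from random energy models.

\begin{lemma}\label{ex}
The block design has $\FWER\le1-e^{-\alpha\Phi(z)}+o(1)$. The comparison design has $\FWER\le1-e^{-\alpha(2\Phi(z)-1)}+o(1)$.
\end{lemma}

\begin{proof}
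Let $c_B=\sqrt{2\log B}=\sqrt\rho\,c+z\sqrt{1-\rho}+o(1)$. The event $\Omega$ that no factor exceeds $c_B$ has probability tending to one. Given $\Omega$, the underlying variables remain independent and the events $\{X_i\le c\}$ are decreasing in them. Such events are positively correlated \citep{harris}, so
$$P\Big(\max_iX_i\le c\ \Big|\ \Omega\Big)\ge\big(1-P(X_1>c\mid\Omega)\big)^n.$$
Moreover $P(X_1>c\mid\Omega)\sim\alpha_nP(\text{no factor of }X_1\text{ exceeds }c_B\mid X_1>c)$.

In the block design the factor of $X_1$ equals $\sqrt\rho X_1+\sqrt{1-\rho}\,N$, where $N$ is standard normal and independent of $X_1$. The last conditional probability thus tends to $P(N\le z)$. In the comparison design the two factors are $(X_1\pm N)/\sqrt2$, and it tends to $P(|N|\le z)$.
\end{proof}

A second factor thus doubles the loss. One might try to give each statistic two independent factors of variance $\rho$ for other values of $\rho$, but there are two obstacles.
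\begin{itemize}
\item If $\rho>1/2$, the total variance would exceed one.
\item If $\rho<1/2$, then $B^2\ll n$. Many statistics would share both factors and so have correlation $2\rho$.
\end{itemize}
A general correlation matrix comes with no factors. The main work below is to construct them approximately, and to show that nothing else affects the FWER.

\section{FWER under the bounded RMS setup}

\begin{theorem}\label{main}
Fix $\rho\in(0,1)$. Uniformly in $z\in\mathbb R$,
$$\inf_{\Sigma\in\mathcal C_n(\rho,z)}\FWER(\Sigma)=1-e^{-\alpha\theta_\rho(z)}+o(1),\qquad
\theta_\rho(z)=\begin{cases}\Phi(z),&\rho\ne1/2,\\ \max\{2\Phi(z)-1,0\},&\rho=1/2.\end{cases}$$
For each fixed $z$, the supremum over $\mathcal C_n(\rho,z)$ tends to $1-e^{-\alpha}$.
\end{theorem}

\begin{theorem}\label{inverse}
Fix $\rho\in(0,1)$, $z\in\mathbb R$ and $\gamma>0$. Suppose that $\Sigma_n\in\mathcal C_n(\rho,z)$ and $\FWER(\Sigma_n)\to1-e^{-\alpha\theta}$. Then for large $n$, at least $(1-\theta-\gamma)n$ of the statistics can be divided into disjoint groups, each having size at least $n^{1-\rho-\gamma}$ and mean correlation at least $\rho-\gamma$.
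\end{theorem}

\noindent\textbf{\underline{Remarks}.}
The number $\theta_\rho(z)$ is the worst-case correction factor for the level $\alpha$. It is close to one only when $z$ is large. Hence the two bounds force the independent limit if and only if $z\to\infty$, and the exponent $2\rho/(1+\rho)$ of section 1 can be lowered to $\rho$ and no further.

The example of \citet{db23} has mean square correlation at most $n^{-1/2}$. For $\rho<1/2$ its FWER therefore tends to $1-e^{-\alpha}$, in agreement with \citet{bk}. So the asymptotic bound $1-\FWER\ge e^{-\alpha(1-\rho)}$ stated for that example fails for $0<\rho<1/2$.

\medskip
We shall use the following extension of Slepian's inequality. A function $h$ is supermodular if $h(x\vee y)+h(x\wedge y)\ge h(x)+h(y)$, with maxima and minima taken coordinatewise.

\begin{tcolorbox}
\begin{theorem}[\citealp{ms}]\label{sm}
Let $X$ and $X'$ be normal vectors with the same means and variances, such that $\mathrm{Cov}(X_i,X_j)\le\mathrm{Cov}(X'_i,X'_j)$ for all $i,j$. Then $Eh(X)\le Eh(X')$ for every bounded measurable supermodular $h$.
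\end{theorem}
\end{tcolorbox}

\noindent\textbf{\underline{Proof of theorems \ref{main} and \ref{inverse}}.}
Fix $z$ and any sequence $\Sigma\in\mathcal C_n(\rho,z)$. Put $m=2$ if $\rho=1/2$, and $m=1$ otherwise. There are four steps. We attach at most $m$ approximate factors, called centres, to each statistic. We bound the number of rejections that repeat a centre. We show that correlated rejections with no common centre are negligible. Finally we pass from the expected number of remaining rejections to the FWER.

Write $X_i=\ip{v_i}{g}$, where $g$ is standard normal in $\mathbb R^n$ and $\ip{v_i}{v_j}=\rho_{ij}$. Throughout, $n$ is large and $C$ denotes constants independent of $n$. Since $\sum_{i,j}\rho_{ij}^2\le2n^2\tau$, the set
$$V=\Big\{i:\sum_j\rho_{ij}^2\le D\Big\},\qquad D=2Ln\tau=n^{1-\rho+o(1)},$$
omits at most $n/L$ indices. We work with indices in $V$ only. For nonempty $A\subset V$, let $\bar v_A$ be the mean of the $v_i$, $i\in A$. The bound $\rho_{ij}\le\rho$ and the Cauchy--Schwarz inequality give
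\begin{equation}\label{mean}
|\bar v_A|^2\le\rho+1/|A|,\qquad|\bar v_A|^4\le D/|A|.
\end{equation}
Fix $0<\varepsilon<(\sqrt\rho-\rho)/4$.

\subsection*{Construction of the centres}

Given $\eta>0$ and a unit vector $e$, let $\cp(e)=\{i\in V:\ip{v_i}{e}\ge\sqrt\rho-\eta\}$.

\begin{lemma}\label{centres}
There is $\eta\in(0,\varepsilon)$ such that, for large $n$, each $i\in V$ can be given a set $\U_i$ of at most $m$ unit vectors (its centres) with the following properties.
\begin{itemize}
\item[(a)] $\ip{v_i}{u}\ge\sqrt\rho-\varepsilon$ for $u\in\U_i$, and $|\ip{u}{u'}|\le\varepsilon$ for distinct $u,u'\in\U_i$.
\item[(b)] $\sum_{i,j}\sum_{u\in\U_i,\,u'\in\U_j}\ip{u}{u'}^2\le Cn^2\tau$.
\item[(c)] For every unit vector $e$, the set $R(e)$ of those $i\in\cp(e)$ having no centre within distance $\varepsilon$ of $e$ has at most $n^{1-\rho-\eta/2}$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
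In this proof $C$ depends only on $\rho$, and $\eta$ is small in terms of $\rho$ and $\varepsilon$. If $A\subset\cp(e)\cap\cp(e')$ has at least $1/\eta$ elements, then \eqref{mean} gives
$2(\sqrt\rho-\eta)\le\ip{\bar v_A}{e+e'}\le\sqrt{\rho+\eta}\,|e+e'|$. Hence
\begin{equation}\label{twocaps}
|\cp(e)\cap\cp(e')|\ge1/\eta\quad\Longrightarrow\quad|e-e'|\le C\sqrt\eta.
\end{equation}
A \emph{block} is a subset $A$ of some cap with exactly $n_0=\lceil n^{1-\rho-\eta}\rceil$ elements. Its centre is $u_A=\bar v_A/|\bar v_A|$. If $A\subset\cp(e)$, then $\ip{u_A}{e}\ge(\sqrt\rho-\eta)/\sqrt{\rho+\eta}$, and
\begin{equation}\label{block}
|\bar v_A|\ge\sqrt\rho-\eta,\qquad|u_A-e|\le C\sqrt\eta,\qquad\ip{v_i}{u_A}\ge\sqrt\rho-C\sqrt\eta\quad(i\in A).
\end{equation}

Choose a maximal family of disjoint blocks. If $i$ is covered by this first family, let $u(i)$ be the centre of its block. When $\rho=1/2$ we choose a second family as well. Call a block $A$ \emph{transversal} if it is covered by the first family and there is a unit vector $e$ with $A\subset\cp(e)$ and $|\ip{u(i)}{e}|\le\eta$ for all $i\in A$. The second family is a maximal family of disjoint transversal blocks. Let $\U_i$ consist of the centres of the chosen blocks that contain $i$.

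By \eqref{block}, property (a) holds even with $C\sqrt\eta$ in place of $\varepsilon$. For any two blocks, Jensen's inequality gives
$$|A||A'|\ip{u_A}{u_{A'}}^2\le C|A||A'|\ip{\bar v_A}{\bar v_{A'}}^2\le C\sum_{i\in A,\,j\in A'}\rho_{ij}^2.$$
Summing over the chosen blocks proves (b).

For (c), fix $e$. A chosen block that meets $R(e)$ has $|u_A-e|>\varepsilon$. By \eqref{twocaps} and \eqref{block}, it contains fewer than $1/\eta$ points of $R(e)$. Also, by maximality of the first family, fewer than $n_0$ points of $R(e)$ have no centre.

Next, at most $n^{\eta+o(1)}$ chosen blocks have $|\ip{u_A}{e}|>\eta$. Indeed, the union $T$ of those in one family with $\ip{u_A}{e}>\eta$, if nonempty, satisfies $\ip{\bar v_T}{e}\ge\eta(\sqrt\rho-\eta)$. So $|T|\le CD/\eta^4$ by \eqref{mean}. The same applies to $-e$, and $D/n_0=n^{\eta+o(1)}$.

\emph{Case $\rho<1/2$.} There are at most $n^{\rho+\eta}$ chosen blocks. Thus $|R(e)|\le n_0+n^{\rho+\eta}/\eta\le2n_0$.

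\emph{Case $\rho>1/2$.} If $i\in A\cap\cp(e)$, then $|u_A+e|\ge\ip{v_i}{u_A+e}\ge2\sqrt\rho-C\sqrt\eta$. This gives $\ip{u_A}{e}\ge2\rho-1-C\sqrt\eta>\eta$. Thus $|R(e)|\le n_0+n^{\eta+o(1)}\le2n_0$.

\emph{Case $\rho=1/2$.} Discard the at most $n^{\eta+o(1)}$ points of $R(e)$ that have a centre $u$ with $|\ip{u}{e}|>\eta$. Of the others, fewer than $n_0$ have no centre. Fewer than $n_0$ have exactly one, by maximality of the second family. None has two centres $u,u'$, because that would give
$$3/\sqrt2-C\sqrt\eta\le\ip{v_i}{e+u+u'}\le|e+u+u'|\le\sqrt3+C\sqrt\eta.$$
So $|R(e)|\le3n_0\le n^{1-\rho-\eta/2}$ in every case.
\end{proof}

Distinct indices $i,j$ are \emph{neighbours} if $|u-u'|\le2\varepsilon$ for some $u\in\U_i$ and $u'\in\U_j$. Let $S=\{i\in V:X_i>c\}$. An index $i\in S$ is a \emph{leader} if it has no neighbour $j<i$ in $S$. Let $\Lambda$ be the number of leaders.

\subsection*{The expected number of leaders}

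\begin{lemma}\label{leaders}
With $\kappa=\log6/\log(1+\varepsilon^{-2})<1$,
$$\liminf E\Lambda\ge\alpha\Big(1-\frac{m\bar\Phi(z)+2\varepsilon}{1-\kappa}\Big).$$
\end{lemma}

\begin{proof}
Let $\lambda=\varepsilon^{-2}$. For $T\subset V$ put
$$\Delta(T)=\sum_{i\in T}|\U_i|-\frac{\log\det\big(\Id+\lambda\sum_{i\in T}\sum_{u\in\U_i}uu^\top\big)}{\log(1+\lambda)}.$$
Adding $\lambda uu^\top$ to a matrix $H\succeq\Id$ raises its log-determinant by $\log(1+\lambda u^\top H^{-1}u)$. This increment lies in $[0,\log(1+\lambda)]$ and decreases as $H$ increases. Hence $\Delta$ is a supermodular set function and $0\le\Delta(T)\le m|T|$.

If $H\succeq\Id+\lambda u'u'^\top$ for a unit vector $u'$ with $|u-u'|\le2\varepsilon$, then $u^\top H^{-1}u\le4\varepsilon^2+1/\lambda$, and the increment is at most $\log6$. Adding the elements of $S$ in increasing order, we obtain
\begin{equation}\label{deficit}
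\Delta(S)\ge(1-\kappa)(|S|-\Lambda).
\end{equation}

For an upper bound, form the Gram matrix of the at most $2|T|$ centres of elements of $T$, listed with multiplicity. Let $\sigma_k$ be its eigenvalues and $\omega(T)=\sum_k(\sigma_k-1)^2$ the sum of squares of its off-diagonal entries. By concavity and monotonicity, $\log(1+\lambda\sigma)\ge\min(\sigma,1)\log(1+\lambda)$. Therefore
\begin{equation}\label{gram}
\Delta(T)\le\sum_k|1-\sigma_k|\le\sqrt{2|T|\,\omega(T)}.
\end{equation}

Let $X'_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,\xi_i$, with $Z$ and the $\xi_i$ independent standard normal, and let $S'=\{i\in V:X'_i>c\}$. The function $x\mapsto\Delta(\{i\in V:x_i>c\})$ is supermodular, so $E\Delta(S)\le E\Delta(S')$ by theorem \ref{sm}. Given $Z$, indices enter $S'$ independently with probability $p(Z)=\bar\Phi((c-\sqrt\rho Z)/\sqrt{1-\rho})$. By (a) and (b),
$$E[\omega(S')\mid Z]\le2\varepsilon^2np(Z)+Cn^2\tau p(Z)^2.$$
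Using $\Delta(T)\le m|T|$, \eqref{gram} and Cauchy--Schwarz, we get
\begin{align*}
E\Delta(S')&\le nE\Big[p(Z)\min\big\{m,\,2\varepsilon+\sqrt{Cn\tau p(Z)}\big\}\Big]\\
&=n\alpha_nE\Big[\min\big\{m,\,2\varepsilon+\sqrt{Cn\tau p(Z)}\big\}\ \Big|\ X'_1>c\Big].
\end{align*}
Write $Z=\sqrt\rho X'_1+\sqrt{1-\rho}\,N$, where $N$ is standard normal and independent of $X'_1$. Given $X'_1>c$, we have $p(Z)=\bar\Phi(\sqrt{1-\rho}\,c-\sqrt\rho N+o_P(1))$, and hence
$$\log\big(n\tau p(Z)\big)=c\sqrt{\rho(1-\rho)}\,\big(N-z+o_P(1)\big).$$
It follows that $\limsup E\Delta(S)\le\alpha(m\bar\Phi(z)+2\varepsilon)$. Now use \eqref{deficit} and $E|S|\to\alpha$.
\end{proof}

\subsection*{Correlated rejections with no common centre}

We first need a deterministic lemma. Its proof adapts the random walk argument for small-set expansion of \citet{abs} and \citet{ow}.

\begin{lemma}\label{local}
Let $G$ be a symmetric matrix indexed by $V$, with nonnegative entries and row sums at most one. Suppose that $\sum_{i,j}G_{ij}\rho_{ij}\ge n/L^3$. Then there is a nonempty $A\subset V$ with
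$$|A|\le n^{1-\rho+o(1)},\qquad G(A):=\sum_{i,j\in A}G_{ij}\ge n^{-o(1)}|A|.$$
\end{lemma}

\begin{proof}
Let $a=L^{-3}$ and $k=2\lceil\sqrt L\rceil$, and let $\Sigma_V$ be the restriction of $\Sigma$ to $V$. As $x$ runs through an orthonormal eigenbasis of $G$, the numbers $x^\top\Sigma_Vx/|V|$ form a probability vector. Since $k$ is even, Jensen's inequality gives $\operatorname{tr}(\Sigma_VG^k)\ge|V|a^k$. The squared entries of $\Sigma_V$ sum to at most $|V|D$. By Cauchy--Schwarz, some column $f$ of $G^k$ has $|f|^2\ge a^{2k}/D$. Also $f\ge0$ and $\|f\|_1\le1$.

Jensen's inequality for the spectral measure of the corresponding coordinate vector gives $|Gf|\ge|f|^{1+1/k}\ge\beta|f|$, where $\beta=aD^{-1/(2k)}<1$. Both $\beta$ and $a^{2k}$ are $n^{-o(1)}$. The nonnegative vector $h=f+(|f|/|Gf|)Gf$ satisfies
$$|f|\le|h|\le2|f|,\qquad\|h\|_1\le2/\beta,\qquad h^\top Gh\ge2|f||Gf|\ge\beta|h|^2/2.$$
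Let $A_t=\{i:h_i>t\}$. Since $\sum G_{ij}\max(h_i,h_j)^2\le2|h|^2$, Cauchy--Schwarz gives
$$\int_0^\infty2t\,G(A_t)\,dt=\sum_{i,j}G_{ij}\min(h_i,h_j)^2\ge\frac{(h^\top Gh)^2}{2|h|^2}\ge\frac{\beta^2|h|^2}8.$$
The range $t<t_0:=\beta^3|h|^2/64$ contributes at most $2t_0\|h\|_1\le\beta^2|h|^2/16$. Since $\int_0^\infty2t|A_t|\,dt=|h|^2$, there is $t\ge t_0$ with $A_t\ne\emptyset$ and $G(A_t)\ge\beta^2|A_t|/16$. For this $t$, we have $|A_t|\le\|h\|_1/t_0\le128D/(\beta^4a^{2k})$.
\end{proof}

Put $\delta=L^{-2}$. Call a pair of distinct indices \emph{stray} if $\rho_{ij}\ge\delta$ and $i,j$ are not neighbours. Let $M$ be a maximal collection of disjoint stray pairs in $S$, chosen by a fixed rule.

\begin{lemma}\label{stray}
$E|M|\to0$.
\end{lemma}

The proof reveals $g$ gradually and follows the posterior distribution of a member of a stray pair, as in stochastic localization \citep{eldan}. The entropy identities used are those of \citet{duncan} and \citet{follmer}.

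\begin{proof}
Suppose that $E|M|$ is bounded away from zero along a subsequence, and work along it. The matrix $G_{ij}=P(\{i,j\}\in M)/\alpha_n$ has row sums at most one, and $\sum G_{ij}\rho_{ij}\ge2\delta E|M|/\alpha_n\ge n/L^3$. Take $A$ from lemma \ref{local} and put $\zeta=\alpha_nG(A)$. Then
\begin{equation}\label{sizes}
\log|A|\le(1-\rho)L+o(L),\qquad\log(|A|/\zeta)\le c^2/2+o(L).
\end{equation}
Let $(W_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^n$ with $W_1=g$. Define a probability law $Q$ for $(I,J,W)$ by
$$Q(I=i,\,J=j,\,dW)=\zeta^{-1}\mathbf 1\{\{i,j\}\in M\}\,P(dW),\qquad i,j\in A.$$
This law is invariant under exchanging $I$ and $J$. Almost surely under $Q$, the pair $\{I,J\}$ is stray and $X_I>c$. We shall show that $I$ and $J$ are neighbours with positive probability, a contradiction.

\emph{Step 1: the entropy of $I$.} Let $\chi_i(g)$ indicate that $M$ pairs $i$ with an element of $A$. Put
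$$p_i(t,x)=\zeta^{-1}E\chi_i(x+W_{1-t}),\qquad p=\sum_{i\in A}p_i,\qquad\pi_t(i)=\frac{p_i(t,W_t)}{p(t,W_t)}.$$
Under $Q$, the conditional law of $I$ given $(W_s)_{s\le t}$ is $\pi_t$. Set
$$\mu_t=\sum_i\pi_t(i)v_i,\qquad q(t)=E_Q|\mu_t|^2=E_Q\ip{v_I}{\mu_t},\qquad H(t)=-E_Q\log\pi_t(I).$$
As $\mu_t$ is a $Q$-martingale, $q$ is nondecreasing.

Let $b_s=\nabla\log p_I(s,W_s)$ and $\bar b_s=\nabla\log p(s,W_s)=E_Q[b_s\mid W_s]$. Apply It\^o's formula for $x\log x$ to the bounded $P$-martingales $p_i(t,W_t)$ and sum over $i$. This gives
\begin{equation}\label{ito}
E_Q\log p_I(1,W_1)-E_Q\log p_I(t,W_t)=\tfrac12\int_t^1E_Q|b_s|^2\,ds.
\end{equation}
The same identity holds with $p,\bar b$ in place of $p_I,b$. Subtracting,
\begin{equation}\label{diff}
H(t)-H(1)=\tfrac12\int_t^1E_Q|b_s-\bar b_s|^2\,ds.
\end{equation}
At $t=0$ the left side of \eqref{ito} is $H(0)-\log\zeta\le\log(|A|/\zeta)$. Gaussian integration by parts gives $E\nabla p_i(s,W_s)=\zeta^{-1}E[g\chi_i(g)]$, so $E_Q\ip{b_s}{v_I}=E_QX_I\ge c$. By \eqref{sizes},
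$$\int_0^1E_Q|b_s-cv_I|^2\,ds\le2\log(|A|/\zeta)-c^2\le o(L).$$
By conditional Jensen, the same bound holds for $\bar b_s-c\mu_s$. Since $E_Q|v_I-\mu_s|^2=1-q(s)$ and $H(1)\ge0$, \eqref{diff} yields
\begin{equation}\label{entropy}
H(t)\ge L\int_t^1(1-q(s))\,ds-o(L).
\end{equation}

\emph{Step 2: the posterior has no large atoms.} Fix $t\in(0,1)$. Let $Q^*$ be the law under which $I$ is uniform on $A$ and $W$ is a Brownian motion with drift $cv_I$. The $Q$-law of $(I,W)$ has density
$$(|A|/\zeta)\,\chi_I(W_1)\,e^{-cX_I+c^2/2}\le(|A|/\zeta)e^{-c^2/2}\le n^{o(1)}$$
with respect to $Q^*$. Call $j$ \emph{fast} if $\ip{v_j}{W_1-W_t}\ge c(1-t)(1+\rho)/2$. Under $Q^*$, given $(I,W_t)$, the probability that $I$ is not fast is at most $\exp(-c^2(1-t)(1-\rho)^2/8)$. The same bound holds for the probability that a given $j\ne I$ is fast, because $\rho_{Ij}\le\rho$.

This bound is polynomially small in $n$, and at most $L$ indices have $\pi_t(j)\ge1/L$. So with $Q$-probability tending to one, $I$ is fast and no $j\ne I$ with $\pi_t(j)\ge1/L$ is fast. By symmetry $J$ is also fast with probability tending to one. Hence $E_Q\pi_t(I)=E_Q\pi_t(J)\to0$.

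\emph{Step 3: the posterior mean is a common centre.} We have
\begin{equation}\label{overlap}
\ip{v_I}{\mu_t}\le\rho+\pi_t(I),
\end{equation}
so $\limsup q(t)\le\rho$ for each $t\in(0,1)$. On the other hand, $H(0)\le\log|A|$, \eqref{sizes} and \eqref{entropy} give $\int_0^1q\ge\rho-o(1)$. Since $q$ is nondecreasing and bounded, $\int_0^1q\le tq(t)+(1-t)\rho+o(1)$. Thus $q(t)\to\rho$ for each $t\in(0,1)$.

The two sides of \eqref{overlap} now have the same limiting mean, so $\ip{v_I}{\mu_t}\to\rho$ in $L^1(Q)$. Conditioning on $W_t$ gives $|\mu_t|^2\to\rho$ in $L^1(Q)$. Take $t=\eta/8$ and $e=\mu_t/|\mu_t|$ (any fixed unit vector if $\mu_t=0$). Then $Q(I\in\cp(e))\to1$.

Let $r=Q(I\in R(e))$. The set $R(e)$ is determined by $W_t$. Splitting the conditional entropy according to whether $I\in R(e)$, and using (c), \eqref{sizes} and \eqref{entropy}, we find
$$(1-t)(1-\rho)L-o(L)\le H(t)\le\log2+r(1-\rho-\eta/2)L+(1-r)(1-\rho)L+o(L).$$
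Hence $r\le2t/\eta+o(1)=1/4+o(1)$. The same statements hold for $J$, with the same $e$. So with probability at least $1/2-o(1)$, both $I$ and $J$ lie in $\cp(e)\setminus R(e)$. Each then has a centre within $\varepsilon$ of $e$, and they are neighbours.
\end{proof}

\subsection*{From leaders to the FWER}

\begin{lemma}\label{poisson}
$\FWER(\Sigma)\ge1-e^{-E\Lambda}-o(1)$.
\end{lemma}

The variance bound in the proof uses the link between chaos and superconcentration \citep{chatterjee}. The final recursion is in the spirit of \citet[Lemma 3.1]{isaev}.

\begin{proof}
\emph{Step 1: smoothing.} Let $N_i$ be the set of neighbours $j<i$ of $i$, and put
$$Y_i=\max_{j\in N_i}\{X_j+\rho_{ij}(c-X_i)\}-c,$$
with $Y_i=-\infty$ if $N_i$ is empty. This variable is independent of $X_i$.

If $j$ is a neighbour of $i$ through $u\in\U_i$, then $\ip{v_j}{u}\ge\sqrt\rho-3\varepsilon\ge\rho+\varepsilon$. By \eqref{mean}, each index therefore has at most $2D/\rho^4$ neighbours. Moreover $\ip{v_j-\rho_{ij}v_i}{u}\ge\varepsilon$. So $Y_i$ is the maximum of at most two functions of $g$, each increasing at rate at least $\varepsilon$ along some unit vector. Integrating first along that vector shows that $P(|Y_i|\le2s)\le4s/\varepsilon$ for all $s>0$.

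Fix $s\in(0,1)$ and a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $[-\infty,-2s]$ and to $0$ on $[-s,\infty)$. If $i$ is a leader and $X_i\le c+s$, then $Y_i\le s$. Hence
\begin{equation}\label{smooth}
E\Lambda\le\alpha_n\sum_{i\in V}E\psi(Y_i)+4\alpha s/\varepsilon+o(1).
\end{equation}

\emph{Step 2: for any sets $T=T_n\subset V$, the variance of $F_T=\alpha_n\sum_{i\in T}\psi(Y_i)$ tends to zero.} Fix $t>0$ so small that $3t<1-\rho$ and $(1-\rho-3t)^2>1-2\rho$. If $j(i)$ is the first index attaining the maximum in $Y_i$, then almost everywhere
$$\nabla F_T(g)=\alpha_n\sum_{i\in T,\ N_i\ne\emptyset}\psi'(Y_i)\big(v_{j(i)}-\rho_{ij(i)}v_i\big).$$
In particular $|\nabla F_T|\le C$. The terms in $v_i$ have a sum of squared norm at most $Cn^{-2}\sum_{i,j}|\rho_{ij}|=o(1)$. The terms with $|X_i|>\sqrt c$ contribute $o(1)$ in mean square. In the other nonzero terms, $X_{j(i)}\ge c-2s-\rho(c+\sqrt c)\ge(1-\rho-t)c$. So, up to $o(1)$ in mean square, $\nabla F_T(g)=\sum_jw_j(g)v_j$, where
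$$\sum_j|w_j|\le C,\qquad|w_j|\le\frac{CD}n\,\mathbf 1\{X_j\ge(1-\rho-t)c\}.$$

Let $g'=tg+\sqrt{1-t^2}\,\tilde g$, where $\tilde g$ is an independent copy of $g$. Then
$$\Gamma:=E\ip{\nabla F_T(g)}{\nabla F_T(g')}\le o(1)+E\sum_{k,j}|w_k(g)|\,|w_j(g')|\,|\rho_{kj}|.$$
Pairs with $|\rho_{kj}|<\delta$ contribute $o(1)$, and so does the event $\max_jX_j>2c$. Off this event, $P(\ip{v_j}{g'}\ge(1-\rho-t)c\mid g)\le e^{-(1-\rho-3t)^2c^2/2}$. For each $k$, at most $D/\delta^2$ indices $j$ have $|\rho_{kj}|\ge\delta$. The remaining contribution is thus at most
$$\frac{CD^2}{n\delta^2}\,e^{-(1-\rho-3t)^2c^2/2}=n^{1-2\rho-(1-\rho-3t)^2+o(1)}\to0.$$
Let $a_l$ be the second moment of the degree $l$ part of the Hermite expansion of $F_T$. Then $\Gamma=\sum_{l\ge1}lt^{l-1}a_l$ and $\sum_lla_l=E|\nabla F_T|^2\le C$. Hence $\mathrm{Var}\,F_T\le t^{-K}\Gamma+C/K$ for every integer $K\ge1$, which proves the claim.

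\emph{Step 3: the first rejection.} Let $\Omega_i$ be the event $S\cap\{1,\dots,i\}=\emptyset$. Let $r_i$ be the probability that $i$ is a leader and belongs to a stray pair in $S$. We claim that, uniformly in $i\in V$,
\begin{equation}\label{first}
P(\Omega_{i-1})-P(\Omega_i)\ge\alpha_nE[\psi(Y_i)\mathbf 1_{\Omega_{i-1}}]-r_i-o(\alpha_n).
\end{equation}
Let $\xi$ be independent of $g$, with the law of $X_i$ given $X_i>c$. The vector $\tilde X_j=X_j+\rho_{ij}(\xi-X_i)$ has the law of $X$ given $X_i>c$. With probability $1-o(1)$, we have $|X_i|\le c$ and $\xi\le c+s$, and no $X_j$ lies in $(c-3c\delta,c]$. (The last condition fails with probability at most $3nc\delta\,\phi(c-3c\delta)=O(c^2\delta)$.)

Suppose in addition that $\psi(Y_i)>0$ and that $\Omega_{i-1}$ occurs. Then $\tilde X_j\le c+Y_i+s\le c$ for $j\in N_i$. Also $\tilde X_j\le X_j+3c\delta\le c$ for all $j<i$ with $\rho_{ij}<\delta$. So in $\tilde X$ the index $i$ is a leader, and it is either the first element of $S$ or a member of a stray pair in $S$. This proves \eqref{first}.

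Next we show that $\sum_ir_i\to0$. Let $\Lambda'$ count the leaders not covered by $M$. Two of them are not neighbours, and by maximality of $M$ they are not stray. So their correlation is below $\delta$. For such a pair, integrating the bivariate normal density in the correlation gives
$$P(X_i>c,\,X_j>c)\le\alpha_n^2+\delta e^{-c^2/(1+\delta)}=O(n^{-2}).$$
Hence $E\Lambda'^2=O(1)$. If $M$ is empty, $S$ contains no stray pair. By lemma \ref{stray},
$$\sum_ir_i\le2E|M|+\big(E\Lambda'^2\,P(M\ne\emptyset)\big)^{1/2}\to0.$$

\emph{Step 4: iteration.} Split $\{1,\dots,n\}$ into $K$ intervals of length at most $n/K+1$. For one such interval $(a,b]$, let $T=V\cap(a,b]$. Sum \eqref{first} over $T$, and use $\Omega_b\subset\Omega_{i-1}$ and step 2:
$$P(\Omega_a)-P(\Omega_b)\ge E[F_T\mathbf 1_{\Omega_b}]-o(1)=P(\Omega_b)\,EF_T-o(1).$$
Since $EF_T\le\alpha/K+o(1)$, it follows that
$$P(\Omega_n)\le\prod_T(1+EF_T)^{-1}+o(1)\le\exp\Big(-\sum_TEF_T+\alpha^2/K\Big)+o(1).$$
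Now $\FWER(\Sigma)\ge1-P(\Omega_n)$. Apply \eqref{smooth}, and then let $K\to\infty$ and $s\to0$.
\end{proof}

\subsection*{Completion of the proofs}

Combine lemmas \ref{leaders} and \ref{poisson} and let $\varepsilon\to0$, so that $\kappa\to0$. For every sequence in $\mathcal C_n(\rho,z)$ we get
$$\liminf\FWER(\Sigma)\ge1-\exp\big(-\alpha\max\{1-m\bar\Phi(z),0\}\big)=1-e^{-\alpha\theta_\rho(z)}.$$
Lemma \ref{ex} gives the matching upper bound on the infimum, except when $\rho=1/2$ and $z\le0$. In that case use $\mathcal C_n(\frac12,z)\supset\mathcal C_n(\frac12,z')$ for $z'>0$, and let $z'\downarrow0$.

The infimum is nondecreasing in $z$. It lies between $0$ and $1-(1-\alpha_n)^n$, because every class contains the identity matrix. Its pointwise limit is continuous and runs from $0$ to $1-e^{-\alpha}$. The convergence is therefore uniform in $z$.

For the supremum, consider the matrices $(1-t)\Id+t\Sigma$ for $0\le t<1$. By the identity of \citet{plackett},
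$$\frac d{dt}P_t\Big(\max_kX_k\le c\Big)=\sum_{i<j}\frac{\rho_{ij}\,e^{-c^2/(1+t\rho_{ij})}}{2\pi\sqrt{1-t^2\rho_{ij}^2}}\;P_t\Big(\max_{k\ne i,j}X_k\le c\ \Big|\ X_i=X_j=c\Big).$$
Keep only the negative terms and integrate. This gives
$$1-\FWER(\Sigma)\ge(1-\alpha_n)^n-n^2\sqrt\tau\,e^{-c^2}=e^{-\alpha}-o(1),$$
and the identity matrix attains this limit. Theorem \ref{main} is proved.

For theorem \ref{inverse}, take also $\varepsilon<\gamma/3$. Let $n_1$ be the number of indices in $V$ not covered by the first family in lemma \ref{centres}. Such an index has no neighbours, so $E\Lambda\ge n_1\alpha_n$. Lemma \ref{poisson} then gives $n_1\le(\theta+o(1))n$. The blocks of the first family thus cover at least $(1-\theta-o(1))n$ indices. Each has size at least $n^{1-\rho-\eta}$, and by \eqref{block} its mean correlation is at least $\rho-2\eta-o(1)$. \qed

\medskip
\noindent\textbf{\underline{Remarks}.}
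The block design has $\FWER\to1-e^{-\alpha\Phi(z)}$ even when $\rho=1/2$, so at that value it is not least favourable for any fixed $z$. To see this, let the only centre of $i$ be the unit vector representing $Z_{a(i)}$. Properties (a) and (b) are immediate. Statistics with different factors are orthogonal, so a cap meets a bounded number of the $B$ groups. Together with \eqref{twocaps}, this gives (c). The later lemmas use only (a)--(c), and hence apply with $m=1$.

If $|\rho_{ij}|\le\rho$ for $i\ne j$, the lower bound in theorem \ref{main} also holds for two-sided tests. Apply the theorem to the $2n$ statistics $\pm X_i$, whose mean square correlation is at most $\tau+1/n$. This changes a fixed $z$ by $o(1)$.

\section{Numerical illustration}

Table 1 evaluates the limit in theorem \ref{main} for $\alpha=0.05$. The limit under independence is $0.0488$. These are asymptotic values and not simulations; our proof gives no rate of convergence.

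\begin{table}[ht]
\centering
\caption{Smallest limiting FWER for level $\alpha=0.05$}
\begin{tabular}{|c|c|c|}
\hline
$z$ & $\rho\ne1/2$ & $\rho=1/2$\\
\hline
$-2$ & 0.0011 & 0\\
$-1$ & 0.0079 & 0\\
$0$ & 0.0247 & 0\\
$0.5$ & 0.0340 & 0.0190\\
$1$ & 0.0412 & 0.0336\\
$2$ & 0.0477 & 0.0466\\
\hline
\end{tabular}
\end{table}

The row $z=0$ corresponds to an RMS of $n^{-\rho/2}$. For every $\rho\ne1/2$, this RMS guarantees about half of the nominal error rate, whatever the pattern of the correlations. For $\rho=1/2$ it guarantees nothing. We have kept $\rho$ fixed throughout, and the transition between the two columns when $\rho$ tends to $1/2$ with $n$ remains to be described.

\end{document}
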